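# Support Vector Machines without Regularization: Consistency for Noise-Free Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when the hard margin support vector machine (SVM) learns a noise-free distribution whose classes touch. For Matérn kernels of smoothness $\nu$ on $\mathbb R^d$, $d\ge3$, the answer changes exactly at the Laplace kernel, $\nu=1/2$. If $\nu\le1/2$, the hard margin SVM is consistent whenever the decision boundary carries no mass, and it has a polynomial rate under every positive geometric noise exponent. No density is assumed and no parameter is tuned. If $\nu>1/2$, its risk can stay bounded away from zero even though the boundary consists of two hyperplanes and the geometric noise exponent is positive. If the boundary may carry mass, every Matérn kernel fails in sufficiently high dimension. For the Gaussian kernel we obtain inconsistency in Hilbert space, and a distribution on $\mathbb R^3$ with risk at least $c/\log n$ on which the nearest neighbour rule has risk $O(1/n)$.

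The positive results rest on a bound for kernel interpolation: for $\nu\le1/2$, the cardinal functions of arbitrary nodes in arbitrary dimension are bounded by $2$. The negative results come from training points of opposite labels that lie very close together and force large dual variables onto a distant part of the sample.

## 1 Introduction

Regularization is usually justified by noise in the labels. When the label is a function of the input, it is natural to use the SVM in its original form [2], which separates the training set with the largest margin and has no regularization parameter. The nearest neighbour rule also fits every label, and it is consistent for all noise-free distributions on $\mathbb R^d$ [4]. To our knowledge it has been open whether the hard margin SVM shares this property. We show that it does not, and we identify the Matérn kernels for which it is nevertheless reliable.

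To be precise, let $P$ be a distribution on $\mathbb R^d\times\{-1,1\}$ with Bayes risk zero, and let $T=((x_1,y_1),\dots,(x_n,y_n))$ be drawn from $P^n$. Given a kernel with reproducing kernel Hilbert space (RKHS) $H$, the *hard margin SVM* is the function $F_T=f+b$ that solves

$$\min\|f\|_H\qquad\text{subject to}\qquad y_i(f(x_i)+b)\ge1,\quad i=1,\dots,n. \tag{1}$$

The offset $b$ is either free or set to zero. We write $\mathcal R_P(F)=P(\operatorname{sign}F(x)\ne y)$ and call the classifier *consistent* for $P$ if $\mathbb E\mathcal R_P(F_T)\to0$. The closest earlier results are the following.

- For universal kernels, Steinwart [14] proved consistency when the classes have positive distance. Radius-margin bounds, whose sharp high-probability form is due to Hanneke and Kontorovich [7], control the risk by $\|f\|_H^2/n$. For touching classes this quantity can diverge arbitrarily fast.
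- Scovel and Steinwart [13] introduced the geometric noise exponent in order to treat touching classes without assuming a density. Their rates, improved in [15, Ch. 8] and [6], require a regularization parameter and a kernel width that change with $n$. Problem (1) occurs in [13, Lem. 11.3] only as the limit of vanishing regularization for a fixed training set.
- For marginals with a positive density, Paccolat, Spigler and Wyart [11] predicted the learning exponent $(d-1+2\nu)/(3d-3+2\nu)$, $0<\nu<1$, by scaling arguments and simulations. In that setting smoother kernels do better, and $\nu=1/2$ plays no special role.
- Kernel interpolation is inconsistent for least squares regression in fixed dimension [12, 1]. These results depend on label noise.

Suppose that the decision boundary carries no mass, which is the qualitative form of the geometric noise assumption. Our main result is that, for $d\ge3$,

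> the hard margin SVM with a Matérn kernel is consistent for all such noise-free distributions if and only if $\nu\le1/2$.

The threshold has a simple origin. Two points with opposite labels at distance $\rho$ can push the decision function to size $\rho^{1-2\nu}$ at distance one from the pair, if $\nu<1$. For $\nu>1/2$ this can overwhelm a distant, well-sampled region with a single label. The SVM lifts the function at the training points there and leaves it negative between them. For $\nu\le1/2$ a single pair is harmless, but a proof must exclude every other configuration too.

We do this with an algebraic identity that bounds all cardinal functions at once. The idea of testing an energy against an inverse distance weight comes from the work of Maz'ya and of Mayboroda and Maz'ya [9] on polyharmonic equations in arbitrary domains. Their Green function estimates are the closest analogue we know. They concern differential operators and have dimension-dependent constants. The usual bounds for kernel cardinal functions assume quasi-uniform nodes [3].

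Section 2 states the results, and Section 3 proves the bound on cardinal functions. Section 4 relates leave-one-out errors to dual variables, which leads to the upper bounds in Section 5. Section 6 gives a criterion for failure, and Sections 7 and 8 construct the counterexamples.

## 2 Definitions and Results

We write $A\preceq B$ if $A\le CB$ with a constant $C$ that does not depend on the sample size or on the scales being varied. All kernels have the form $k(x,x')=\varphi(|x-x'|)$ with $\varphi(0)=1$, and $k_x:=k(\cdot,x)$. The *Matérn kernel* with smoothness $\nu>0$ and fixed width $\sigma>0$ is given by

$$\varphi_\nu(r)=\frac{2^{1-\nu}}{\Gamma(\nu)}(\sigma r)^\nu K_\nu(\sigma r)=\frac1{\Gamma(\nu)}\int_0^\infty e^{-\sigma^2r^2/(4v)}v^{\nu-1}e^{-v}\,dv. \tag{2}$$

In particular $\varphi_{1/2}(r)=e^{-\sigma r}$ is the Laplace kernel. The RKHS is the Sobolev space of order $s:=\nu+d/2$, and $\|f\|_H^2$ is a constant multiple of $\int|\hat f(\omega)|^2(\sigma^2+|\omega|^2)^s d\omega$, see [18].

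**Every result below holds both with and without offset.** We put $\mathcal F:=H+\mathbb R$ in the first case and $\mathcal F:=H$ in the second. For $F,G\in\mathcal F$, the symbols $\|F\|$ and $\langle F,G\rangle$ refer to the components in $H$. If all labels equal $y$, the SVM with offset returns the constant $y$.

**Definition 2.1** A distribution $P$ is *noise-free* with classes $X_1,X_{-1}$ if these are disjoint Borel sets and $x\in X_y$ for $P$-almost all $(x,y)$. For $x\in X_y$ let $\tau_x:=d(x,X_{-y})$. We say that $P$ has a *negligible boundary* if $\tau_x>0$ almost surely. It has *geometric noise exponent* $\alpha>0$ if $P_X(\tau_x<t)\le Ct^{\alpha d}$ for all $t>0$.

For noise-free distributions the last condition is the tail form of [13, Def. 2.10]. We begin with the positive result.

**Theorem 2.2** *Let $0<\nu\le1/2$ and $R\ge1$. There is a constant $C=C(\nu,\sigma,d,R)$ such that for all noise-free $P$, all $n\ge1$ and all $0<t\le1$,*

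$$\mathbb E\mathcal R_P(F_T)\le p+\frac{C}{nt^d}(1+np)^{\frac d{d+2\nu}},\qquad p:=P_X(\tau_x<t\text{ or }|x|>R).$$

*In particular, the hard margin SVM is consistent for every noise-free distribution on $\mathbb R^d$ with a negligible boundary.*

**Corollary 2.3** *Let $0<\nu\le1/2$, and let $P$ be noise-free with bounded support and geometric noise exponent $\alpha>0$. Then*

$$\mathbb E\mathcal R_P(F_T)\preceq n^{-\frac{\alpha}{\alpha+1+d/(2\nu)}}.$$

*If $\alpha d>2\nu$, then $\mathbb E\mathcal R_P(F_T)\preceq n^{-\alpha/(\alpha+1)}$.*

The second rate needs no tuning and is faster than the noise-free case of [13, Thm. 2.16]. No classifier can improve it. To see this, put $t=n^{-1/((\alpha+1)d)}$, place about $t^{-d}$ atoms of mass $1/n$ with random labels on a grid of spacing $t$, and give the remaining mass to a distant point. A fixed fraction of the atoms is unobserved.

For smoother kernels even consistency is lost.

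**Theorem 2.4** *Let $\nu>1/2$ and $d\ge3$. There is a compactly supported noise-free distribution on $\mathbb R^d$ with positive geometric noise exponent, whose negative class is a slab, such that*

$$\liminf_{n\to\infty}\mathbb E\mathcal R_P(F_T)>0.$$

*The nearest neighbour rule has expected risk $O(1/n)$ for this distribution.*

The assumption on the boundary in Theorem 2.2 cannot be dropped either.

**Theorem 2.5** *Let $0<\nu\le1/2$, and let $D>4(1-\nu^2)/\nu$ be an even integer. There is a compactly supported noise-free distribution on $\mathbb R^{2D+1}$ with*

$$\limsup_{n\to\infty}\mathbb E\mathcal R_P(F_T)>0.$$

For the Laplace kernel this gives dimension $17$. Hence no Matérn kernel makes the hard margin SVM consistent for all noise-free distributions in all dimensions. Next we consider the Gaussian kernel.

**Theorem 2.6** *Let $\varphi(r)=e^{-\sigma^2r^2}$ with fixed $\sigma>0$.*

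1. *There is a noise-free distribution on $\mathbb R^3$ with a negligible boundary for which the nearest neighbour rule has expected risk $O(1/n)$, while $\mathbb E\mathcal R_P(F_T)\succeq1/\log n$ for large $n$.*
2. *For every $0<\varepsilon<1$ there is a noise-free distribution on a compact subset of $\ell_2$, with a negligible boundary, such that $\limsup_n\mathbb E\mathcal R_P(F_T)\ge1-\varepsilon$.*

Theorem 2.2 depends on a deterministic statement about interpolation. For a finite set $S\neq\emptyset$ let $\mathcal F_S$ consist of the functions $\sum_{u\in S}c_uk_u$ if there is no offset, and of the functions $b+\sum_{u\in S}c_uk_u$ with $\sum c_u=0$ otherwise. Every function on $S$ has a unique interpolant in $\mathcal F_S$. The *cardinal function* $\ell_o$ of a node $o\in S$ interpolates the indicator of $o$. Put $\gamma:=1-k$.

**Theorem 2.7** *Let $\varphi$ be continuous, non-constant and completely monotone. Then in every dimension, for every finite set $S$, every $o\in S$ and every $x\notin S$,*

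$$\ell_o(x)^2\le4\,\frac{\min_{u\in S}\gamma(x,u)}{\gamma(x,o)}\le4.$$

**Remark 2.8** Theorem 2.7 covers $\varphi_\nu$ for $\nu\le1/2$. Indeed, for $\nu<1/2$ this function is a multiple of $\int_1^\infty e^{-\sigma rv}(v^2-1)^{-\nu-1/2}dv$. For $\nu>1/2$, the function $F_0$ in Lemma 7.1 shows that no uniform bound holds even for two nodes.

**Remark 2.9** We do not decide whether the Gaussian kernel can be inconsistent in finite dimension. We also do not claim that the dimensions in Theorems 2.4 and 2.5, or the first rate in Corollary 2.3, are optimal.

## 3 Bounding the cardinal functions: proof of Theorem 2.7

We use Schoenberg's theorem [18, Ch. 7]: if $t\mapsto\varphi(\sqrt t)$ is completely monotone, then $\varphi(|x-x'|)$ is positive semidefinite in every dimension, and it is strictly positive definite unless $\varphi$ is constant.

**Lemma 3.1** *Under the assumptions of Theorem 2.7, both $k$ and $\tilde k:=1-\gamma^2$ are positive semidefinite.*

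**Proof:** Complete monotonicity is preserved by products and by the substitution $r=\sqrt t$. This settles $k$. Moreover,

$$-\frac d{dt}\Big(1-\big(1-\varphi(\sqrt t)\big)^2\Big)=-\varphi'(r)\,\frac{1-\varphi(r)}r=\big(-\varphi'(r)\big)\int_0^1\big(-\varphi'(\theta r)\big)d\theta,$$

and both factors on the right are completely monotone in $r$. Since $\tilde k\ge0$, Schoenberg's theorem applies to $\tilde k$. ■

**Proof of Theorem 2.7:** Let $\epsilon:=0$ with offset and $\epsilon:=1$ without. Choose numbers $\lambda_u$ that minimize the norm of

$$g:=k_x-\sum_{u\in S}\lambda_uk_u,$$

subject to $\sum\lambda_u=1$ if $\epsilon=0$. Then $\|g\|^2\le2\min_{u\in S}\gamma(x,u)$. By the first order conditions, $g$ is constant on $S$, and it vanishes there if $\epsilon=1$. Hence every $G\in\mathcal F_S$ satisfies $0=\langle G,g\rangle=G(x)-\sum\lambda_uG(u)$, and so $\lambda_u=\ell_u(x)$.

Let $U:=(S\cup\{x\})\setminus\{o\}$. Put $c_x:=1$ and $c_u:=-\lambda_u$ for the other $u\in U$. With $a_u:=\gamma(u,o)>0$ define

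$$K(u,v):=a_u+a_v-\gamma(u,v)-\epsilon a_ua_v,\qquad \tilde K(u,v):=a_u^2+a_v^2-\gamma(u,v)^2-\epsilon a_u^2a_v^2.$$

For $\epsilon=0$ we have $K(u,v)=\langle k_u-k_o,k_v-k_o\rangle$. For $\epsilon=1$ we have $K(u,v)=k(u,v)-k(u,o)k(v,o)$. Thus $K$ is positive semidefinite. So is $\tilde K$, which is built from $\tilde k$ in the same way. In both cases

$$\sum_{v\in U}K(u,v)c_v=g(u)-g(o)=\begin{cases}\|g\|^2,&u=x,\\0,&u\ne x,\end{cases}\qquad\quad \sum_{u\in U}c_u(1-\epsilon a_u)=\lambda_o. \tag{3}$$

The second equation is the constraint $\sum\lambda_u=1$ if $\epsilon=0$, and it is $g(o)=0$ if $\epsilon=1$. Now expansion of both sides verifies the identity

$$(a_u+a_v)K=\tfrac12K^2+\epsilon a_ua_vK+\tfrac12\tilde K+a_u(1-\epsilon a_u)\,a_v(1-\epsilon a_v), \tag{4}$$

where all kernels are evaluated at $(u,v)$. By the Schur product theorem, the first three terms on the right are positive semidefinite. Multiply (4) by $c_uc_v/(a_ua_v)$ and sum over $u,v\in U$. By (3) this yields

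$$\frac{2\|g\|^2}{a_x}\ge\lambda_o^2,$$

which proves the theorem. ■

## 4 Leave-one-out errors and dual variables

We need (1) in a slightly more general form, with finitely many constraints $y_i\int F\,d\mu_i\ge1$ for probability measures $\mu_i$. By the Karush–Kuhn–Tucker theorem, a feasible $F$ is optimal if and only if there are multipliers $w_i\ge0$ such that

$$\langle F,G\rangle=\sum_iw_iy_i\int G\,d\mu_i\quad\text{for all }G\in\mathcal F,\qquad y_i\int F\,d\mu_i=1\ \text{ if }w_i>0. \tag{5}$$

In particular $\|F\|^2=\sum w_i$. If both labels occur, the solution is unique, including its offset. Training points with $w_i>0$ are called *support vectors*.

Let $F^i$ be the solution of (1) after deleting the $i$-th example. Let $L^+$ count the indices with $y_iF^i(x_i)\le0$, and let $L^-$ count those with $y_iF^i(x_i)<0$. If these counts are computed on $n+1$ examples, exchangeability gives the classical leave-one-out estimate

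$$\frac{\mathbb EL^-}{n+1}\le\mathbb E_{T\sim P^n}\mathcal R_P(F_T)\le\frac{\mathbb EL^+}{n+1}. \tag{6}$$

The next lemma is in the spirit of the span bounds of Vapnik and Chapelle [17].

**Lemma 4.1**

1. *If $y_iF^i(x_i)\le0$, then $w_i>0$, and $2w_i\gamma(x_i,x_j)\ge1$ for every other support vector $x_j$ with the same label.*
2. *Suppose that $\psi\in H$ equals $1$ at $x_i$ and vanishes at the other training points. If $w_i>\|\psi\|^2$, then $y_iF^i(x_i)<0$.*

**Proof:** Write $F=F_T$, $u:=F-F^i$ and $\eta:=y_iu(x_i)$. Condition (5) for $F^i$ gives $\langle F^i,u\rangle\ge0$. At each support vector $x_j$ of $F$ with $j\ne i$ we have $y_ju(x_j)\le0$. Therefore

$$\|u\|^2\le\langle F,u\rangle\le w_i\eta.$$

For the first part, $w_i=0$ would imply $F^i=F$ by (5), which is impossible. Furthermore $\eta\ge1$ and $y_iu(x_j)\le0$, so that

$$\eta^2\le|u(x_i)-u(x_j)|^2\le2\gamma(x_i,x_j)\|u\|^2\le2\gamma(x_i,x_j)w_i\eta.$$

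For the second part, (5) gives $\langle u,\psi\rangle=w_iy_i$. Hence $w_i^2\le w_i\eta\|\psi\|^2$, and so $\eta>1=y_iF(x_i)$. ■

Test functions for Matérn kernels will be estimated by interpolation between $L_2$ and $H^{\lceil s\rceil}$. For $0<r\le1$ this gives

$$|\partial^\beta\psi|\preceq r^{-|\beta|}\Psi\ \text{ for all }|\beta|\le\lceil s\rceil\quad\Longrightarrow\quad\|\psi\|\preceq r^{-s}\|\Psi\|_{L_2}. \tag{7}$$

For example, a bump of height $1$ and radius $r$ has norm $\preceq r^{-\nu}$. Also, inserting $1-e^{-z}\le\min\{1,z\}$ into (2) shows that

$$1-\varphi_\nu(r)\preceq r^{\min\{2\nu,\,3/2\}}. \tag{8}$$

## 5 Rough kernels: proof of Theorem 2.2

In this section $\nu\le1/2$. We first bound the number of errors in a region by the dual mass of that region alone.

**Lemma 5.1** *Let $A$ lie in a ball of radius $R$, and let $W:=\sum_{x_i\in A}w_i$. Then at most $C(1+W)^{d/(2s)}$ indices counted by $L^+$ have $x_i\in A$.*

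**Proof:** Let $a\ge1$. At most $W/a$ of these indices have $w_i>a$. By Lemma 4.1 and (8), any two of the remaining points with the same label have distance $\succeq a^{-1/(2\nu)}$. There are therefore $\preceq a^{d/(2\nu)}$ of them. Choose $a=(1+W)^{\nu/s}$. ■

**Lemma 5.2** *Let $0<t\le1$, and let $A\subset X_1\cup X_{-1}$ be a bounded set on which $\tau_x\ge t$. Denote the volume of its $t$-neighbourhood by $v$. There is a $\psi\in H$ with $0\le y\psi\le1$ on $X_y$ and $y\psi=1$ on $A\cap X_y$ for $y=\pm1$, such that*

$$\|\psi\|^2\preceq vt^{-2s},\qquad|\langle f,\psi\rangle|\preceq vt^{-2s}\|f\|_\infty\quad\text{for all }f\in H.$$

**Proof:** Let $U_y$ be the open $t/4$-neighbourhood of $A\cap X_y$. Take a smooth probability density $\chi$ supported in the ball of radius $1/4$, and put $\chi_t:=t^{-d}\chi(\cdot/t)$. The function $\psi:=\chi_t*(\mathbf 1_{U_1}-\mathbf 1_{U_{-1}})$ has the required values, and (7) bounds its norm.

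The inner product $\langle f,\psi\rangle$ is a constant multiple of $\int f\,(\sigma^2-\Delta)^s\psi$, and

$$\|(\sigma^2-\Delta)^s\psi\|_{L_1}\le vt^{-2s}\|(\sigma^2t^2-\Delta)^s\chi\|_{L_1}.$$

The last norm is bounded uniformly in $t$. Indeed, the Fourier transform $(\sigma^2t^2+|\omega|^2)^s\hat\chi$ and its derivatives up to order $d<2s$ are uniformly bounded in $L_2$, and $\|h\|_{L_1}\preceq\|(1+|x|)^dh\|_{L_2}$ for every $h$. ■

**Proof of Theorem 2.2:** Let $F$ be the solution for $n+1$ examples. Let $A:=\{x:\tau_x\ge t,\ |x|\le R\}$, and let $h$ be the number of training points outside $A$. Take $\psi$ from Lemma 5.2. By (5), the dual mass of $A$ satisfies $W\le\langle F,\psi\rangle$.

We may assume that the set $S$ of support vectors is nonempty, since otherwise $L^+=0$. Then $F\in\mathcal F_S$. Let $G\in\mathcal F_S$ interpolate $\psi$ on $S$. Since $\langle G,\psi-G\rangle=0$, we have $\langle G,\psi\rangle=\|G\|^2\le\|\psi\|^2$.

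The function $F-G$ vanishes on $S\cap A$ and has modulus at most $1$ on the rest of $S$. Theorem 2.7 therefore gives $\|F-G\|_\infty\le2h$. The offset of $F-G$ is its limit at infinity, so its component in $H$ is bounded by $4h$. Consequently

$$W\le\|\psi\|^2+\langle F-G,\psi\rangle\preceq t^{-2s}(1+h).$$

This bound does not involve $\|F\|$, which may be arbitrarily large. Lemma 5.1 now yields $L^+\le h+Ct^{-d}(1+h)^{d/(2s)}$. As $\mathbb Eh=(n+1)p$, the asserted inequality follows from (6) and Jensen's inequality. For consistency, let first $n\to\infty$, and then $t\to0$ and $R\to\infty$. ■

**Proof of Corollary 2.3:** The first rate follows from Theorem 2.2 by choosing $t$ with $nt^{\alpha d}=t^{-ds/\nu}$.

For the second rate let $t:=n^{-1/((\alpha+1)d)}$ and $t_l:=2^{-l}t$. Apply Lemma 5.2 at scale $t$ to the training points with $\tau_x\ge t$, and at scale $t_l$, $l\ge1$, to those with $t_l\le\tau_x<2t_l$. The resulting functions satisfy $\|\psi_0\|^2\preceq t^{-2s}$ and $\mathbb E\|\psi_l\|^2\preceq nt_l^{\alpha d-2\nu}$. Their sum is feasible for (1). Since $\alpha d>2\nu$, Minkowski's inequality gives

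$$\mathbb E\sum_iw_i=\mathbb E\|F\|^2\preceq t^{-2s}+nt^{\alpha d-2\nu}\preceq t^{-2s}.$$

Lemma 5.1, applied to the whole support, shows $\mathbb EL^+\preceq t^{-d}$. Now use (6). ■

## 6 A criterion for failure

In this section $\nu>0$ is arbitrary and $d=2D+1$. We call the last coordinate $z$ the *height*. Let $\mathbb T\subset\mathbb R^{2D}$ be the product of $D$ unit circles, and let $\mu$ be the uniform distribution on $B:=\mathbb T\times\{0\}$. Given $N$ independent points from $\mu$, we write

$$r:=N^{-1/D},\qquad s_D:=\nu+D/2.$$

We use two standard facts.

- Restriction to a smooth submanifold of codimension $m$ maps $H^s$ boundedly into $H^{s-m/2}$ if $s>m/2$, see [16]. We apply this to $B$ and to $\mathbb T\times\mathbb R$.
- On a cube $Q\subset\mathbb R^D$ of side $\ell$, every $G\in H^{s_D}(Q)$ is uniformly within $C\ell^\nu|G|_Q$ of a polynomial of degree less than $s_D$. Here $|G|_Q$ is the Sobolev–Slobodeckij seminorm of order $s_D$, whose square is superadditive in $Q$. This follows from [5] and the Sobolev embedding.

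We first need a quadrature rule with nonnegative weights. Obtaining such weights by duality is a known device [10], and random nodes are known to give the optimal order [8].

**Lemma 6.1** *For large $N$, with probability at least $1/2$ the $N$ points carry a probability measure $\mu'$ such that*

$$\Big|\int G\,d\mu-\int G\,d\mu'\Big|\preceq r^{s_D}\|G\|\qquad\text{for all }G\in\mathcal F.$$

**Proof:** Parametrize $B$ by $[0,1)^D$. Call a cube $Q$ *full* if each of its $J^D$ congruent subcubes contains one of the points. Suppose that a polynomial $p$ of degree less than $s_D$ is nonnegative at the points of a full cube. By equivalence of norms, $p\ge-CJ^{-1}|Q|^{-1}\int_Q|p|$ on $Q$. For a suitable constant $J$ this implies $\int_Qp\ge0$. By Farkas' lemma, every full cube thus has a quadrature rule with nonnegative weights that is exact for these polynomials.

The unit cube is full with probability tending to one. Starting from it, split a cube into its $2^D$ children whenever all of them are full. Let $\mu'$ be the sum of the rules on the final cubes. Its error is at most

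$$C\sum_Q\ell_Q^{D+\nu}|G|_Q\preceq\Big(\sum_Q\ell_Q^{2D+2\nu}\Big)^{1/2}\|G\|.$$

A given dyadic cube of side $\ell$ is final with probability at most $(2J)^De^{-N(\ell/2J)^D}$. Hence the sum in parentheses has expectation

$$\preceq\sum_{\ell\text{ dyadic}}\ell^{D+2\nu}e^{-N(\ell/2J)^D}\preceq r^{2s_D}.$$

Markov's inequality completes the proof. ■

Let $Z$ be a finite labelled set disjoint from $B$ that contains a negative example. Let $F_\infty$ minimize the norm subject to the constraints of $Z$ and the single further constraint $\int F\,d\mu\ge1$. We call the multiplier $m$ of this last constraint the *pressure* of $Z$ on $B$.

**Proposition 6.2** *There are constants $c_0>0$ and $M\ge1$, depending only on $\nu,\sigma,D$, with the following property. Assume that*

$$Mr\le\min\{1,d(Z,B)\},\qquad0\le F_\infty\le2\text{ on }B,\qquad m\ge Mr^{-2s_D}. \tag{9}$$

*Form a training set from $Z$ and from $N$ independent points of law $\mu$ with label $+1$. Then $\mathbb EL^-\ge c_0N$.*

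**Proof:** The constants in this proof do not depend on $M$, which we take sufficiently large. Let $F$ be the solution for the training set, put $u:=F-F_\infty$, and let $W:=\sum_{x_i\in B}w_i$. By (5), every $\psi\in H$ that vanishes on $Z$ satisfies

$$\langle u,\psi\rangle=\sum_{x_i\in B}w_i\psi(x_i)-m\int\psi\,d\mu. \tag{10}$$

In the first two steps we work on the event of Lemma 6.1.

*Step 1: the dual mass is close to $m$.* Since $F_\infty\ge0$ on $B$, condition (5) gives

$$\langle F,u\rangle=\sum_iw_i\big(1-y_iF_\infty(x_i)\big)\le W.$$

Since $u\ge-1$ at the training points in $B$, comparison of $\mu$ with $\mu'$ gives

$$\langle F_\infty,u\rangle\ge m\int u\,d\mu\ge-m-Cmr^{s_D}\|u\|.$$

Hence $\|u\|^2\le W+m+Cmr^{s_D}\|u\|$.

Now apply (10) to a cutoff that equals $1$ on $B$ and vanishes outside its open $Mr$-neighbourhood. By (7) the cutoff can be chosen with norm $\preceq(Mr)^{-s_D}$. With $U:=\|u\|/(mr^{s_D})$ we obtain

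$$|W/m-1|\le CM^{-s_D}U,\qquad U^2\le(W/m+1)/M+CU.$$

It follows that $U\preceq1$, and then that $m/2\le W\le2m$ for large $M$.

*Step 2: the dual mass is spread out.* Partition $\mathbb R^d$ into cubes $Q$ of side $r$. Put $w(Q):=\sum_{x_i\in Q\cap B}w_i$ and $\Sigma:=\sum_Qw(Q)^2$. Let $\psi:=\sum_Qw(Q)\chi_Q$, where the $\chi_Q$ are rescaled copies of one smooth bump with $\mathbf 1_Q\le\chi_Q\le\mathbf 1_{3Q}$. Then $\psi$ vanishes on $Z$, we have $\int\psi\,d\mu\preceq Wr^D$, and (7) gives $\|\psi\|\preceq r^{-\nu}\sqrt\Sigma$. By (10),

$$\Sigma\le\sum_{x_i\in B}w_i\psi(x_i)\preceq m^2r^D+mr^{D/2}\sqrt\Sigma.$$

Thus $\sum_{x_i\in B}w_i^2\le\Sigma\preceq m^2/N$. The points of $B$ with $w_i\ge m/(4N)$ carry dual mass at least $m/4$. By the Cauchy–Schwarz inequality there are at least $c_1N$ of them, with a constant $c_1>0$.

*Step 3: counting errors.* Choose a constant $\delta\in(0,1)$ so small that a given point has another of the $N$ points within distance $\delta r$ with probability at most $c_1/4$. The expected number of points that have no such neighbour and satisfy $w_i\ge m/(4N)$ is at least $c_1N/2-c_1N/4$.

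At such a point, a bump of radius $\delta r$ vanishes at all other training points and has squared norm at most $C(\delta r)^{-2\nu}$. On the other hand, $w_i\ge Mr^{-2\nu}/4$ by (9). For large $M$, Lemma 4.1 shows that the point is counted by $L^-$. ■

## 7 Smooth kernels: proofs of Theorems 2.4 and 2.6

Let $\varphi$ be Gaussian, or let $\varphi=\varphi_\nu$ with $\nu>1/2$. Then $\varphi$ is concave on $[0,2a]$ for some $0<a\le1/4$. In the Matérn case this follows from Bessel's equation,

$$\varphi''=\sigma^2\varphi+(2\nu-1)\varphi'/r.$$

Indeed, by (2) the quotient $\varphi'(r)/r$ tends, as $r\to0$, to $-\infty$ if $\nu\le1$ and to $-\sigma^2/(2\nu-2)$ if $\nu>1$.

All three counterexamples in this section have the same form. The input space is $E\times\mathbb R$ for a Hilbert space $E$, and the label is $-1$ exactly on the slab $1/4<z<1$. The marginal is

$$P_X=(1-\varepsilon)\mu+\varepsilon\pi.$$

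Here $\mu$ lives on a compact set $B\subset\{x\in E:|x|=1\}\times\{0\}$. The measure $\pi$ lives on the axis segment $\{0\}\times[1-a,1+a]$, has no atoms, and is symmetric about height $1$.

The boundary is negligible, and $B$ has distance $1/4$ from the negative class. When $B$ is a circle with its uniform measure, the nearest neighbour rule makes at most two leave-one-out errors outside an event of exponentially small probability. Its expected risk is then $O(1/n)$.

Let $x_+$ and $x_-$ be the training points on the axis immediately above and below height $1$, and let $\rho:=|x_+-x_-|$. If

$$\pi(|z-1|\le\rho_n/2)\ge n^{-1/2}, \tag{11}$$

then with probability tending to one both points exist and $\rho\le\rho_n$. Define $\pi_\kappa$ by $\pi_\kappa(|z-1|\le t)=(t/a)^\kappa$. It satisfies (11) with $\rho_n=n^{-1/(2\kappa)}$.

**Lemma 7.1** *Let $F$ minimize the norm subject to the constraints on the axis and to one or more constraints $\int F\,d\mu_i\ge1$, where the $\mu_i$ are probability measures on $B$. The multipliers of the latter constraints have sum*

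$$W\succeq\frac{\rho}{1-\varphi(\rho)}.$$

**Proof:** The function $F_0:=(k_{x_+}-k_{x_-})/(1-\varphi(\rho))$ equals $\pm1$ at $x_\pm$. By concavity of $\varphi$ it satisfies all constraints on the axis. On $B$ it equals a constant $-V$, and $V\succeq\rho/(1-\varphi(\rho))$ because $\varphi'<0$ on $(0,\infty)$.

Put $u:=F-F_0$. Then $u(x_+)\ge0\ge u(x_-)$, so $\langle F_0,u\rangle\ge0$. Together with (5) this gives

$$\|u\|^2\le\langle F,u\rangle\le W(1+V).$$

On the other hand, $1+V\le\int u\,d\mu_1-u(x_-)\le\sqrt2\,\|u\|$. Hence $W\ge(1+V)/2$. ■

**Proof of Theorem 2.4:** The SVM depends only on the distances between points, so it suffices to treat $d=3$. Take $\mu$ from Section 6 with $D=1$, and let $\varepsilon=1/2$ and $\pi=\pi_\kappa$. The geometric noise exponent is $\kappa/d$.

Draw $n+1$ examples. Condition on the set $Z$ of points on the axis and on the number $N$ of points on the circle. With probability tending to one, $N\ge n/3$ and $\rho\le n^{-1/(2\kappa)}$. By Lemma 7.1 and (8), the pressure then satisfies

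$$m\succeq n^{(\min\{2\nu,3/2\}-1)/(2\kappa)}.$$

As $\nu>1/2$, we can fix $\kappa$ so small that this exponent exceeds $1+2\nu=2s_D$. The function $F_\infty$ is invariant under rotations about the axis, so it equals $1$ on $B$. Thus (9) holds for large $n$. Proposition 6.2 and (6) give $\liminf\mathbb E\mathcal R_P(F_T)\ge c_0/3$. ■

For the Gaussian kernel we examine the multipliers directly. They maximize $\sum w_i-\frac12\|\sum w_iy_ik_{x_i}\|^2$ over $w\ge0$, subject to $\sum w_iy_i=0$ if there is an offset. For $x$ on the axis, $k_x$ is constant on $B$. Therefore the normalized multipliers $\bar w_i:=w_i/W$ of the $N$ training points in $B$ are the unique solution of

$$\min\sum_{i,j}\bar w_i\bar w_jk(x_i,x_j)\qquad\text{subject to}\qquad\bar w\ge0,\quad\sum_i\bar w_i=1. \tag{12}$$

In particular, they do not depend on the points on the axis. Lemma 7.1 gives $W\succeq1/\rho$.

**Proof of Theorem 2.6:** *Part 1.* Let $\mu$ be uniform on the circle and let $\varepsilon=1/2$. With probability tending to one, all angular gaps between the $N$ points are at most $1/(2q)$, where $q:=\lfloor cN/\log N\rfloor$ and $c>0$ is small.

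Suppose that a trigonometric polynomial $p$ of degree at most $q$ is nonnegative at these points. Bernstein's inequality $\|p'\|_{L_1}\le q\|p\|_{L_1}$ shows that its negative part satisfies

$$\int p_-\le\frac1{2q}\int|p'|\le\frac12\int|p|.$$

Hence $\int p\ge0$. By Farkas' lemma, the points carry a probability measure whose Fourier coefficients vanish for $0<|l|\le q$.

On the circle the kernel has Fourier coefficients $\lambda_l=e^{-2\sigma^2}I_{|l|}(2\sigma^2)$. The power series of $I_l$ shows $\lambda_{l+1}\le\sigma^2\lambda_l/(l+1)$ for $l\ge0$. Let $\hat w_l$ be the Fourier coefficients of $\sum\bar w_i\delta_{x_i}$. For large $q$, comparison in (12) yields

$$\sum_{l\ne0}\lambda_l|\hat w_l|^2\le\sum_{|l|>q}\lambda_l\le\min_{|l|\le q}\lambda_l.$$

So $\sum_{|l|\le q}|\hat w_l|^2\le2$. The Fejér kernel of degree $q$ is nonnegative and equals $q+1$ at zero, whence $(q+1)\sum\bar w_i^2\le2$. There are therefore at least $(q+1)/2$ support vectors on the circle.

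For each of them let $\psi_i$ be the multiple of

$$d(x,\text{axis})^2\,e^{-\sigma^2|x|^2}\prod_{x_j\in B,\,j\ne i}|x-x_j|^2$$

that equals $1$ at $x_i$. It belongs to $H$, as does every polynomial times $e^{-\sigma^2|x|^2}$, and it vanishes at all other training points. The random variable $\min_{\bar w_i>0}\bar w_i/\|\psi_i\|^2$ is positive, and its law does not depend on $\pi$.

Since $W\succeq1/\rho$, we can choose $\rho_n\downarrow0$ so fast that (11) implies, with probability tending to one, that $w_i>\|\psi_i\|^2$ for all these support vectors. Choose an atomless $\pi$ that satisfies (11) for every $n$. Lemma 4.1 gives $\mathbb EL^-\succeq n/\log n$, and (6) proves the claim.

*Part 2.* Let $(e_{l,j})$ be an orthonormal system in $E=\ell_2$. Let $\mu$ be the law of $\sum_{l\ge1}2^{-l/2}e_{l,\omega_l}$, where the $\omega_l$ are independent and uniform on $\{1,\dots,J_l\}$. Its support $B$ is compact. Take $\pi=\pi_{1/4}$, so that $W\succeq n^2$ with probability tending to one.

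We choose $J_1,n_1,J_2,n_2,\dots$ in this order, each sufficiently large. Consider $n_l+1$ examples. All statements below hold with probability tending to one as $l\to\infty$.

By the choice of $J_{l+1},J_{l+2},\dots$, the $N$ points in $B$ differ pairwise in every coordinate $\omega_{l'}$ with $l'>l$. Let $x_i'$ be the sum of the first $l$ terms of $x_i$, and put $\theta:=e^{-\sigma^22^{-l}}$. Then

$$k(x_i,x_j)=\theta^2k(x_i',x_j')+(1-\theta^2)\delta_{ij},\qquad k(x_i,x)=\theta k(x_i',x)\ \text{ for }x\text{ on the axis}. \tag{13}$$

The contribution of the first summand to (12) is a convex function of the distribution that $\bar w$ induces on the finitely many values of $x'$. By symmetry, the uniform distribution minimizes it. If $n_l$ is large, these values occur almost equally often, so some weights with squared norm at most $(1+1/l)/N$ induce the uniform distribution. Comparison in (12) gives

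$$\sum_i(\bar w_i-1/N)^2\le\frac1{lN}.$$

Thus all but $4N/l$ of the points have $w_i\ge W/(2N)\succeq n_l$.

By (13), $k_{x_i}$ has squared distance at least $1-\theta^2$ from the span of the kernel functions of all other training points. Hence Lemma 4.1 applies with a function of squared norm at most $1/(1-\theta^2)$. This bound was fixed before $n_l$ was chosen. It follows that $L^-\ge(1-4/l)N$, and (6) completes the proof. ■

## 8 Boundaries that carry mass: proof of Theorem 2.5

We return to the notation of Section 6, with $\nu$ and $D$ as in Theorem 2.5. A single close pair now produces only bounded pressure. We therefore align many pairs and amplify their effect with layers of alternating labels near $B$.

Let $\Lambda_L\subset\mathbb T$ be the product of $D$ copies of the $L$-th roots of unity. Put $j:=D/2-2$ and, for small $\delta>0$,

$$t:=L^{-1+\delta},\qquad\rho:=L^{-D/(2-2\nu)+\delta},\qquad n_L:=\lfloor L^{D+\delta}\rfloor.$$

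The assumption on $D$ is equivalent to $D/(2-2\nu)+j>D+2\nu$. We can therefore fix $\delta$ such that, as $L\to\infty$,

$$\rho t^{-j}\to0,\quad L^{-s_D}t^{-j}\to0,\quad\rho^{\nu-1}L^{-D/2}\to0,\quad tn_L^{1/D}\to\infty,\quad\frac{\rho^{-1}t^{-j}}{n_L^{1+2\nu/D}}\to\infty. \tag{14}$$

**Lemma 8.1** *For $F\in\mathcal F$ let $g(z)$ be its mean over $\mathbb T\times\{z\}$, and let $g(z)+e(z)$ be its mean over $\Lambda_L\times\{z\}$. Then*

$$|g^{(j+2)}(z)|\preceq\|F\|,\qquad|e(z)|\preceq L^{-s_D}\|F\|,\qquad|e(z+\rho)-e(z)|\preceq\rho^\nu L^{-D/2}\|F\|.$$

**Proof:** The offset affects none of these quantities. Let $\hat F(\xi,\omega)$, $\xi\in\mathbb Z^D$, $\omega\in\mathbb R$, be the Fourier transform of the component in $H$ restricted to $\mathbb T\times\mathbb R$. The trace theorem gives

$$\sum_\xi\int|\hat F|^2(1+|\xi|^2+\omega^2)^{s_D+1/2}d\omega\preceq\|F\|^2.$$

The frequency $\xi=0$ contributes $g$, and the frequencies in $L\mathbb Z^D\setminus\{0\}$ contribute $e$. The first estimate follows from the Cauchy–Schwarz inequality because $j+2<s_D$. The other two follow in the same way from

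$$\sum_{\xi\in L\mathbb Z^D\setminus\{0\}}\int\frac{d\omega}{(|\xi|^2+\omega^2)^{s_D+1/2}}\preceq L^{-2s_D}$$

and

$$\sum_{\xi\in L\mathbb Z^D\setminus\{0\}}\int\frac{\min\{1,\rho^2\omega^2\}\,d\omega}{(|\xi|^2+\omega^2)^{s_D+1/2}}\preceq L^{-D}\int_{\mathbb R^{D+1}}\frac{\min\{1,\rho^2|v|^2\}}{|v|^{D+1+2\nu}}dv\preceq L^{-D}\rho^{2\nu}.$$

■

**Lemma 8.2** *Let $I\subset(0,1]$ be a finite set of labelled heights. For all large $L$ one can add $j+2$ labelled heights to $I$, obtaining $I'\subset(0,1]$, such that $Z:=\Lambda_L\times I'$ satisfies (9) for every $N\in[n_L/3,n_L+1]$.*

**Proof:** Let $a:=\min(I\cup\{1\})$. The number $\zeta\in(0,a/4]$ will be fixed below, independently of $L$. Put

$$z_l:=lt\quad(0\le l\le j),\qquad z_{j+1}:=\zeta,\qquad z_{j+2}:=\zeta+\rho.$$

We add the heights $z_l$, $l\ge1$, with labels $(-1)^l$.

*A lower bound for $\|F_\infty\|$.* Apply Lemma 8.1 to $F_\infty$. The divided difference of $g$ at these nodes is $\sum_lc_lg(z_l)$ with $c_l=\prod_{l'\ne l}(z_l-z_{l'})^{-1}$. By the mean value theorem its modulus is at most $C\|F_\infty\|$, where $C$ does not depend on $\zeta$. The $c_l$ alternate in sign. The constraints say that $g(0)\ge1$ and $(-1)^l(g+e)(z_l)\ge1$ for $l\ge1$. Hence

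$$\rho^{-1}(2\zeta)^{-j-1}\le|c_{j+2}|\le C\|F_\infty\|+\Big|\sum_{l\ge1}c_le(z_l)\Big|.$$

For fixed $\zeta$ we have $c_l=O(t^{-j})$ for $l\le j$, as well as $c_{j+2}=O(1/\rho)$ and $c_{j+1}+c_{j+2}=O(1)$. By Lemma 8.1 and (14), the last sum is

$$O\big(t^{-j}L^{-s_D}+\rho^{\nu-1}L^{-D/2}\big)\|F_\infty\|=o(1)\|F_\infty\|.$$

Thus $\|F_\infty\|\ge c'\rho^{-1}\zeta^{-j-1}$ for large $L$, with $c'>0$ independent of $\zeta$.

*A lower bound for the pressure.* Consider the polynomial

$$p(z):=\frac{4(-1)^j}{\rho\zeta^j}\Big(z-\zeta-\frac\rho2\Big)\prod_{l=1}^j\Big(z-\big(l+\tfrac12\big)t\Big).$$

Since $t^j/\rho\to\infty$, we have $(-1)^lp(z_l)\ge1$ for all $l\ge1$ when $L$ is large. Also $|p(0)|=O(t^j/\rho)$.

Choose smooth, compactly supported functions $\chi,\chi_1,\chi_2$ that depend only on $I$, with the following values: $\chi=1$ on $\mathbb T$; $\chi_1=1$ and $\chi_2=0$ on $[0,a/2]$; and $\chi_1=0$ on $I$, where $\chi_2$ equals the labels. Then

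$$\psi(x,z):=\chi(x)\big(\chi_1(z)p(z)+\chi_2(z)\big)$$

satisfies the constraints of $Z$ and equals $p(0)$ on $B$. Moreover $\|\psi\|\le C_I\rho^{-1}\zeta^{-j}$, where $C_I$ does not depend on $\zeta$ or $L$.

Now fix $\zeta\le c'/(2C_I)$, so that $\|\psi\|\le\|F_\infty\|/2$. By (5),

$$\tfrac12\|F_\infty\|^2\le\langle F_\infty,F_\infty-\psi\rangle\le m(1+|p(0)|).$$

Hence $m\succeq\rho^{-1}t^{-j}$. Since $d(Z,B)=t$, the first and third conditions in (9) follow from (14).

*The values of $F_\infty$ on $B$.* Add to $\psi$ the product of $\chi$ with a bump in $z$ centred at $0$, of radius $t$ and height $1+|p(0)|$. The result is feasible. So $\|F_\infty\|^2$, which is the sum of all multipliers, grows at most polynomially in $L$. By symmetry the multipliers can be taken constant on each layer $\Lambda_L\times\{z\}$.

By (2), the derivatives of order $q$ of $\varphi_\nu(|\cdot|)$ are $O(t^{-q})$ at distance at least $t$ from the origin. For $x\in B$ and $z\in I'$, the Fourier coefficients of $k_x$ on $\mathbb T\times\{z\}$ are therefore $O((t|\xi|)^{-q})$. Consequently the means of $k_x$ over $\Lambda_L\times\{z\}$ and over $\mathbb T\times\{z\}$ differ by $O((Lt)^{-q})=O(L^{-\delta q})$ for every $q>D$. The second mean does not depend on $x\in B$.

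Taking $q$ large, we see that the oscillation of $F_\infty$ on $B$ tends to zero. As $m>0$, its mean on $B$ equals $1$. This gives the second condition in (9). ■

**Proof of Theorem 2.5:** Start with $I_0:=\emptyset$ and $\varepsilon_1:=1/4$. Given $I_{i-1}$ and $\varepsilon_i$, apply Lemma 8.2 with a power of two $L_i$ that exceeds the preceding ones. This gives heights $I_i$, a labelled set $Z_i=\Lambda_{L_i}\times I_i$ and a sample size $n_i:=n_{L_i}$. Since $n_i/|Z_i|$ grows like $L_i^\delta$, we can take $L_i$ so large that

$$|Z_i|\exp(-\varepsilon_in_i/|Z_i|)\le1/i.$$

Put $\varepsilon_{i+1}:=\min\{\varepsilon_i/2,n_i^{-2}\}$. The sets $Z_i$ increase, and their labels agree. Give $B$ the label $+1$ and define

$$P_X:=\Big(1-\sum_i\varepsilon_i\Big)\mu+\sum_i\varepsilon_i\,\mathrm{Unif}(Z_i).$$

This distribution is noise-free and has compact support.

Draw $n_i+1$ examples. With probability tending to one as $i\to\infty$, the training points outside $B$ form exactly the set $Z_i$, and at least $n_i/3$ points lie in $B$. Conditionally on their number and on the other points, the points in $B$ are independent with law $\mu$. Repeated examples in $Z_i$ do not change the solution of (1). Proposition 6.2 and (6) therefore give

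$$\liminf_{i\to\infty}\mathbb E_{T\sim P^{n_i}}\mathcal R_P(F_T)\ge c_0/3.$$

■
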